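\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{On the Globalization of ASPIN for Allen--Cahn Energies --\\
A Speed Limit for Trust-Region Control and\\
Iteration Counts Independent of the Interface Width}
\author{Claude}
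\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method is slow when a thin front has to travel, and non-linear Schwarz preconditioning is meant to remove this difficulty. We study the question for a non-convex problem, the periodic Allen--Cahn energy $J$ with a smooth weight, interface width $\eps$ and mesh size $h$.

First, we consider energy-decreasing Newton and trust-region methods that use the exact Hessian and whose steps do not overshoot their model. At bounded energy, they need at least of order $1/\eps$ iterations to move an interface by a fixed amount. The bound extends to the globalized ASPIN method of Gross and Krause, regardless of how its local problems are solved.

Second, we analyze a globalization that compares each step with the local energy reductions. We assume that the dimension is between $2$ and $7$, that the overlapping decomposition is fixed, that $\omega=\eps^{2/3}+h/\eps$ is small, and that the local solves do as well as a step constructed from a convex problem. From any initial iterate $u_0$, the method then comes within any fixed distance of a smooth minimal interface, if $\omega$ and the stopping tolerance are small enough. The bound on the number of outer iterations depends on $\eps$ and $h$ only through $\log(2+J(u_0))$. For an open and dense set of weights and every $\tau\ge\omega$, a number $O(\log(2+(1+J(u_0))/\tau))$ of outer iterations gives an energy error $O(\tau)$ and an $L^1$ phase error $O(\tau^{1/2})$ with respect to such an interface.
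\end{abstract}

\section{Introduction}

On a parallel computer, each outer iteration of a non-linear solver requires global communication, whereas work within a subdomain does not. It can therefore pay to solve non-linear subproblems, provided that this saves outer iterations. We examine this trade for the minimization problem
\begin{equation}\label{eq:problem}
u\in\cS:\qquad J(u)=\int_\T e(u)\,dx=\min!,\qquad
e(u)=\frac{3a}{8}\Big(\eps|\nabla u|^2+\frac{(1-u^2)^2}{\eps}\Big).
\end{equation}
Here $\T=\R^d/\mathbb Z^d$, $\cS$ is a finite element space, $a$ is a smooth positive weight, and $0<\eps\le1$. States of moderate energy consist of the phases $u\approx\pm1$, separated by interfaces of width $\eps$.

The additive Schwarz preconditioned inexact Newton (ASPIN) method of Cai and Keyes \cite{CK} was designed for localized non-linearities of this kind. Shocked flows were among its first applications \cite{CKY}. Its practical success, and that of variants such as RASPEN \cite{DGKKM}, is well documented; see \cite{HKL} for a recent parallel study and \cite{Hu} for non-linear elimination in a phase-field model. The global results known to us that quantify an advantage, or that are robust in the non-linearity, rest on convexity or monotonicity. Examples are the rates for subspace correction in \cite{TX,Park} and the monotone convergence of Jacobi-preconditioned Newton iterations in \cite{Brenner}. In general, Schwarz-preconditioned Newton iterations can cycle \cite{MG}.

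For non-convex energies, Gross and Krause \cite{GK} obtained a globally convergent method, G-ASPIN. They insert the preconditioned gradient into a quadratic model and control the step by a trust-region ratio test. Their theorem states that the gradients tend to zero, as they do without preconditioning. It leaves open whether non-linear preconditioning provably saves iterations on a non-convex problem, and whether such a saving survives the globalization.

We answer both questions for \eqref{eq:problem}. Section~\ref{sec:limit} shows that the saving does not survive the ratio test. With the exact Hessian and the usual subproblem solvers, an accepted step at bounded energy changes the phase on a volume of order at most $\eps$, \emph{whatever the preconditioned gradient is}. In Section~\ref{sec:frame}, we replace the predicted reduction by the local energy reductions. Section~\ref{sec:conv} contains the main results, Theorems~\ref{thm:uniform} and~\ref{thm:log}. For $2\le d\le7$ and sufficiently good local solves, the number of outer iterations needed for a fixed accuracy is bounded uniformly in $\eps$ and $h$, up to the logarithm of the initial energy. For generic weights it is logarithmic in the accuracy, down to the energy level $\eps^{2/3}+h/\eps$. The initial iterate is arbitrary, and the interface may change its topology. The resulting gap, $\log(1/\eps)$ against $1/\eps$, is stated in Section~\ref{sec:example}. We know of no earlier separation of this kind for a non-convex energy in several space dimensions.

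Several ingredients are borrowed. Comparing a global step with local reductions goes back to parallel variable distribution \cite{FM} and to the additively preconditioned trust-region method \cite{Gross}; see also \cite{HST}. The formal limit of the local solves as $\eps\to0$ is a form of Birkhoff's curve shortening \cite{Birkhoff}. Slowly moving fronts have been studied for convex splitting schemes in \cite{DOSW} and for active set methods in \cite{PH}. Our proofs use a quantitative form of the sharp-interface limit \cite{Modica} with De Giorgi's averaging of cut-off layers. They also use the selection principle of \cite{CL,AFM} and White's transversality argument \cite{White}. The new element is an error bound, valid for every $u\in\cS$, which controls the distance to a minimal interface by the local energy reductions with constants independent of $\eps$ and $h$.

\section{The Domain Decomposition Framework}

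Let $\cS$ consist of the continuous piecewise linear functions on a shape-regular conforming triangulation of $\T$ with element diameters at most $h$. Let $I_h$ be the nodal interpolation operator, and put
\[
\omega=\eps^{2/3}+h/\eps .
\]
We fix open sets $U_k\Subset\Omega_k'\Subset\Omega_k$, $k=1,\dots,N$, such that the $U_k$ cover $\T$. Every overlapping decomposition $\{\Omega_k\}$ admits such sets. We also fix a smooth partition of unity $\{\theta_k\}$ with $\supp\theta_k\subset U_k$. The local spaces are
\[
\cS^k=\{s\in\cS:\ \supp s\subset\Omega_k\}.
\]
Constants $c,C,\omega_0>0$ may depend on $d$, $a$, the decomposition, the shape regularity and the parameters $\beta_1,\beta_2,C_L$ introduced below. They never depend on $\eps$, $h$, the stopping tolerance or the iterates. We write $\|\cdot\|_1$ for the norm of $L^1(\T)$.

Let $V(u)=(1-u^2)^2$, and let $\bar u$ be the truncation of $u$ to $[-1,1]$. The \emph{phase} of $u$ is
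\[
\phi(u)=\frac34\int_{-1}^{\bar u}(1-t^2)\,dt\in[0,1].
\]
By Young's inequality and a direct computation,
\begin{equation}\label{eq:basic}
a|\nabla\phi(u)|\le e(u),\qquad \phi(u)(1-\phi(u))\le\tfrac14V(u),\qquad \int_\T V(u)\le C\eps J(u).
\end{equation}
Let $\operatorname{sgn}u=1$ for $u>0$ and $\operatorname{sgn}u=-1$ otherwise. Then $|u-\operatorname{sgn}u|^2\le V(u)$ and $|\phi(u)-1_{\{u>0\}}|\le V(u)/2$. Hence all real $u,u'$ satisfy
\begin{align}
|\phi(u)-\phi(u')|&\le C\big(|u-u'|^2+V(u)+V(u')\big),\label{eq:phi1}\\
|u-u'|^2&\le C\big(|\phi(u)-\phi(u')|+V(u)+V(u')\big).\label{eq:phi2}
\end{align}

The sharp-interface energy of $v\in BV(\T;[0,1])$ is $P(v)=\int_\T a\,|Dv|$. For a set $F$, we write $P(F)=P(\chi_F)$, which is the weighted area of its boundary. Sets are identified up to null sets. We use the coarea formula $P(v)=\int_0^1P(\{v>t\})\,dt$ freely. Define
\[
\gamma(F)=\max_k\ \sup\{P(F)-P(G):\ F\sd G\Subset U_k\},\qquad
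\cM=\{F:\ P(F)<\infty,\ \gamma(F)=0\}.
\]
Thus $\cM$ consists of the sets whose boundary minimizes the weighted area within each $U_k$. It contains $\emptyset$, $\T$ and, in general, many sets that are not global minimizers.

\section{A Speed Limit for Trust-Region Methods}\label{sec:limit}

Given an iterate $u$, consider a quadratic model
\[
m(s)=\tilde g(s)+\tfrac12B[s,s],\qquad s\in\cS .
\]
Here $\tilde g$ is a linear functional, and $B$ is a symmetric bilinear form with $B\ge J''(u)$. This includes the exact Hessian and its positive semidefinite modifications. We say that a step $s$ \emph{does not overshoot} if $t\mapsto m(ts)$ has a non-positive derivative at $t=1$, that is,
\begin{equation}\label{eq:noover}
\tilde g(s)+B[s,s]\le0 .
\end{equation}
The following steps have this property.
\begin{itemize}
\item Minimizers of $m$ over a ball in any norm, Cauchy points, and minimizers of cubic regularizations of $m$.
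\item Damped Newton steps $s=tp$ with $Bp=-\tilde g$, $\tilde g(p)\le0$ and $t\in(0,1]$. Here the left-hand side of \eqref{eq:noover} equals $t(1-t)\tilde g(p)$.
\item Steihaug--Toint steps \cite{CGT} with any fixed symmetric positive definite preconditioner. Such a step is $s=s_j+tp_j$, with a conjugate gradient iterate $s_j$, direction $p_j$ and residual $r_j=\tilde g+Bs_j$. Since $r_j(s_j)=B[p_j,s_j]=0$, the left-hand side equals $t\big(r_j(p_j)+tB[p_j,p_j]\big)\le0$.
\end{itemize}

\begin{thm}\label{thm:limit}
Let $u,s\in\cS$ satisfy \eqref{eq:noover} and $J(u),J(u+s)\le M$, and let $\eta\in(0,1]$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\tilde g=J'(u)$;
\item[(b)] $\tilde g$ is arbitrary, and $J(u)-J(u+s)\ge-\eta\,m(s)$.
\end{enumerate}
Then
\[
\|\phi(u+s)-\phi(u)\|_1\le C M\eps/\eta ,
\]
where $C$ depends only on $a$.
\end{thm}

\begin{proof}
We first show that, pointwise,
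\begin{equation}\label{eq:point}
|1-u^2|\,\big(s^2+|us|\big)\le\tfrac16s^2+C\big(V(u)+V(u+s)\big).
\end{equation}
If $|1-u^2|\le1/12$, then $|u|\le2$, and \eqref{eq:point} follows from Young's inequality. Otherwise,
\[
s^2+|us|\le C\big(u^2+(u+s)^2\big)\le C\big(|1-u^2|+|1-(u+s)^2|\big),
\]
which gives \eqref{eq:point} as well.

Put $\|s\|_\eps^2=\frac34\int a(\eps|\nabla s|^2+s^2/\eps)$. From \eqref{eq:point} and \eqref{eq:basic} we obtain
\begin{align*}
J''(u)[s,s]&=\frac34\int a\Big(\eps|\nabla s|^2+\frac{4-6(1-u^2)}{\eps}\,s^2\Big)\ge\|s\|_\eps^2-CM,\\
|J'(u)s|&\le\frac34\int a\Big(\eps|\nabla u||\nabla s|+\frac{2|1-u^2||us|}{\eps}\Big)\le\tfrac12\|s\|_\eps^2+CM.
\end{align*}
In case (a), \eqref{eq:noover} gives $B[s,s]\le|J'(u)s|$. In case (b), it gives $\frac12B[s,s]\le-m(s)\le M/\eta$. In both cases $\|s\|_\eps^2\le CM/\eta$, and hence $\int s^2\le CM\eps/\eta$. The claim follows from \eqref{eq:phi1} and \eqref{eq:basic}.
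\end{proof}

Condition (b) is the ratio test of G-ASPIN \cite{GK}, with $\tilde g$ the preconditioned gradient. The theorem therefore applies to that method if it uses the exact Hessian and one of the steps listed above. It does so for every choice of the subdomains, the local objective functions, the local solvers and the two trust-region radii. The reason is that the model uses the curvature of the wells. For a step that converts a fixed volume from one phase to the other, it predicts a reduction of order $1/\eps$, while the actual reduction is at most $M$.

\section{A Globalized ASPIN Framework}\label{sec:frame}

We now replace the quadratic prediction by one that remains meaningful as $\eps\to0$.

\subsection{The Local Sharp-Interface Model}

For $u\in\cS$ and $w=\phi(u)$, consider the convex problem
\begin{equation}\label{eq:tv}
v\in BV(\T;[0,1]),\quad v=w\ \text{ a.e.\ outside }\Omega_k':\qquad P(v)=\min!
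\end{equation}
It has a solution $v^k$ by the direct method. We define
\begin{equation}\label{eq:pred}
\pred^k(u)=\int_{\Omega_k'}\big(e(u)-a|\nabla w|\big)+P(w)-P(v^k)\ \ge0,\qquad
\pred(u)=\sum_k\pred^k(u).
\end{equation}
The integral measures the defect of the interface profile, and the difference $P(w)-P(v^k)$ measures the excess area. The next lemma shows that this prediction can be realized. The step constructed in its proof plays the role of the Cauchy point.

\begin{lem}\label{lem:cauchy}
Let $\omega\le\omega_0$. For every $u\in\cS$ and every $k$, there is an $s\in\cS^k$ with
\[
J(u)-J(u+s)\ge\pred^k(u)-C\omega\,(1+J(u)).
\]
\end{lem}

\begin{proof}
Write $v=v^k$ and $\bar J=1+J(u)$. Then $P(v)\le P(w)\le\bar J$. We take $\omega_0\le1$, so that $h\le\eps$.

\emph{Step 1: a family of diffuse interfaces.} Let $\ell=\eps^{2/3}$. Let $K(x)$ be the multiple of $\exp(-\sqrt{1+|x|^2})$ with integral one over $\R^d$, and let $K_\ell=\ell^{-d}K(\cdot/\ell)$. Set
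\[
v_\ell=K_\ell*v,\qquad \rho=\ell+K_\ell*|Dv| .
\]
Since $|\nabla K|+|\nabla^2K|\le CK$, we have
\begin{equation}\label{eq:moll}
|\nabla v_\ell|\le\rho,\qquad
\ell|\nabla^2v_\ell|+\ell|\nabla\rho|+\ell^2|\nabla^2\rho|\le C\rho .
\end{equation}
Moreover, $\int\rho\le C\bar J$ and $\|v_\ell-v\|_1\le C\ell\bar J$. For $t\in\R$, define
\[
y=\frac{v_\ell-t}{\eps\rho},\qquad z_t=\tanh y,\qquad \hat u_t=I_hz_t .
\]
Differentiating $\eps\rho y=v_\ell-t$ and using \eqref{eq:moll} and $\eps\le\ell$, we find
\[
\eps\nabla y=\frac{\nabla v_\ell}{\rho}-\eps y\frac{\nabla\rho}{\rho},\qquad
\eps|\nabla y|+\eps^2|\nabla^2y|\le C(1+|y|).
\]
Consequently, $\eps|\nabla z_t|+\eps^2|\nabla^2z_t|\le C\exp(-|y|)$. By Gronwall's inequality and $h\le\eps$, the function $1+|y|$ varies by at most a constant factor on each element. The standard interpolation estimates therefore give
\[
\eps|\nabla(\hat u_t-z_t)|+|\hat u_t-z_t|\le C\frac h\eps\exp(-c|y|)
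\]
pointwise. It follows that
\begin{equation}\label{eq:interp}
e(\hat u_t)\le e(z_t)+C\frac{h}{\eps^2}\exp(-c|y|),\qquad
|\phi(\hat u_t)-1_{\{v_\ell>t\}}|\le C\exp(-c|y|).
\end{equation}

We now fix $x$ and integrate over $t$, using $|dt|=\eps\rho\,|dy|$. Since $\int_\R\cosh^{-4}y\,dy=4/3$ and $\int_\R y\cosh^{-4}y\,dy=0$,
\[
\int_\R e(z_t)\,dt=\frac{3a\rho}{8}\int_\R\Big(\Big|\frac{\nabla v_\ell}{\rho}-\eps y\frac{\nabla\rho}{\rho}\Big|^2+1\Big)\frac{dy}{\cosh^4y}
\le a\rho\,\Big(1+C\frac{\eps^2}{\ell^2}\Big).
\]
As $\eps^2/\ell^2=\ell\le\omega$, this and \eqref{eq:interp} yield
\begin{equation}\label{eq:avE}
\int_0^1e(\hat u_t)\,dt\le(1+C\omega)\,a\rho,\qquad \int_0^1J(\hat u_t)\,dt\le C\bar J .
\end{equation}
Furthermore,
\[
\int_0^1|1_{\{v_\ell>t\}}-w|\,dt=v_\ell(1-w)+(1-v_\ell)w\le|v_\ell-w|+2w(1-w).
\]
Outside $\Omega_k'$ we have $w=v$. Thus \eqref{eq:phi2}, \eqref{eq:basic}, \eqref{eq:interp} and \eqref{eq:avE} imply
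\begin{equation}\label{eq:avL}
\int_0^1\!\!\int_{\T\setminus\Omega_k'}|\hat u_t-u|^2\,dx\,dt\le C\ell\bar J .
\end{equation}

\emph{Step 2: gluing.} Let $r(x)=\dist(x,\Omega_k')$, and choose $r_0>0$ with $\{r\le3r_0\}\subset\Omega_k$. We may assume $\eps\le r_0/4$. For $\lambda\in(r_0,2r_0)$, let $\zeta_\lambda$ be the truncation of $(\lambda+\eps-r)/\eps$ to $[0,1]$. With $D=\hat u_t-u$, put
\[
s_{t,\lambda}=I_h(\zeta_\lambda D)\in\cS^k .
\]
On elements contained in $\{r\le\lambda\}$ we have $u+s_{t,\lambda}=\hat u_t$. On elements contained in $\{r\ge\lambda+\eps\}$ we have $s_{t,\lambda}=0$. Every other element $T$ lies in the layer $\{|r-\lambda|\le2\eps\}$, which is disjoint from $\Omega_k'$.

On such an element, $s=s_{t,\lambda}$ satisfies $|s|\le\max_T|D|$ and $|\nabla s|\le C(|\nabla D|+\eps^{-1}\max_T|D|)$. We also have $V(u+s)\le C(V(u)+s^2+s^4)$. Since $|\hat u_t|\le1$, we have $D^4\le C(D^2+V(u))$. Finally, $D$ is affine on $T$, so that $|T|\max_T|D|^q\le C\int_T|D|^q$ for $q=2,4$. These bounds give
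\[
J(u+s_{t,\lambda})\le\int_{r\le\lambda}e(\hat u_t)+\int_{r>\lambda}e(u)
+C\int_{|r-\lambda|\le2\eps}\Big(e(u)+e(\hat u_t)+\frac{D^2}{\eps}\Big).
\]

We average over $t\in(0,1)$ and $\lambda\in(r_0,2r_0)$. A point belongs to the layer only for a set of $\lambda$ of measure at most $4\eps$. Let $\vartheta(x)$ be the fraction of the $\lambda$ with $r(x)\le\lambda$. This function is Lipschitz, and it equals one near $\overline{\Omega_k'}$. By \eqref{eq:avE} and \eqref{eq:avL}, some pair $(t,\lambda)$ satisfies
\[
J(u+s_{t,\lambda})\le\int\vartheta a\rho+\int(1-\vartheta)e(u)+C\omega\bar J .
\]
Since $\vartheta a$ is Lipschitz, and since $v=w$ on the open set $\{r>0\}$,
\[
\int\vartheta a\rho\le\int\vartheta a|Dv|+C\ell\bar J=\int\vartheta a|\nabla w|+P(v)-P(w)+C\ell\bar J .
\]
The claim follows because $e(u)-a|\nabla w|\ge0$ and $\vartheta=1$ on $\Omega_k'$.
\end{proof}

\subsection{Sufficient Decrease Conditions and the Algorithm}

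We fix constants $\beta_1\in(0,1]$ and $C_L>0$. The local corrections $s^k\in\cS^k$ at an iterate $u$ are required to satisfy
\begin{equation}\label{eq:LD}
J(u)-J(u+s^k)\ge\max\big\{0,\ \beta_1\pred^k(u)-C_L\,\omega\,(1+J(u))\big\}.
\end{equation}
Let $C_L$ be at least the constant of Lemma~\ref{lem:cauchy}. Then \eqref{eq:LD} holds for the exact minimizer of $J(u+\cdot)$ on $\cS^k$, and for any correction that achieves the fraction $\beta_1$ of the optimal local reduction. In these cases $\pred^k$ need not be computed. The condition also holds for any descent method started from the better of $0$ and the step of Lemma~\ref{lem:cauchy}. That step requires the convex problem \eqref{eq:tv} and a search over the two scalars $t,\lambda$, so no non-convex subproblem has to be solved globally. A mere critical point of the local problem need not satisfy \eqref{eq:LD}.

\begin{alg}[Globalized ASPIN strategy with local reduction test]\label{alg:main}
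Let $u_0\in\cS$, $\tau>0$ and $\beta_2\in(0,1)$ be given. For $i=0,1,\dots$, do the following.
\begin{enumerate}
\item In parallel, compute corrections $s^k\in\cS^k$ satisfying \eqref{eq:LD} at $u_i$.
\item Set $\sigma_i=\max_k\big(J(u_i)-J(u_i+s^k)\big)$. If $\sigma_i\le\tau$, return $u_i$.
\item Compute a global trial step $s_i\in\cS$, for example the ASPIN step of \cite{CK} or the preconditioned trust-region step of \cite{GK}.
\item If $J(u_i)-J(u_i+s_i)\ge\beta_2\sigma_i$, set $u_{i+1}=u_i+s_i$. Otherwise, choose a family of pairwise disjoint subdomains that contains a maximizer from Step~2, and add their corrections to $u_i$ to obtain $u_{i+1}$.
\end{enumerate}
\end{alg}

Reductions on disjoint subdomains add up. Every completed iteration therefore satisfies
\begin{equation}\label{eq:GD}
J(u_i)-J(u_{i+1})\ge\beta_2\sigma_i .
\end{equation}
The analysis uses only \eqref{eq:LD} and \eqref{eq:GD}, so it holds for arbitrary trial steps. In particular, it covers the plain non-linear Schwarz iteration with the recombination of Step~4.

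\begin{remark}
The test in Step~4 does not obstruct fast local convergence. Fix $\eps$ and $h$, and omit the stopping test. Suppose that $u_i\to u^*$ with $J'(u^*)=0$ and $J''(u^*)>0$, that the local corrections tend to zero, and that $\|u_i+s_i-u^*\|=o(\|u_i-u^*\|)$. For large $i$ we then have $\sigma_i\le J(u_i)-J(u^*)$, while $J(u_i)-J(u_i+s_i)=(1-o(1))(J(u_i)-J(u^*))$. Hence the trial steps are eventually accepted.
\end{remark}

\section{Convergence of the Globalized Strategy}\label{sec:conv}

Throughout this section, $2\le d\le7$. We first associate with every iterate a set with regular boundary. We then estimate the distance of this set from $\cM$.

\subsection{Reduction to Regular Interfaces}

Let $C_1=\max\{1,\|\sum_ka|\nabla\theta_k|\|_\infty\}$ and $\Lambda=2C_1$. We define
\[
\cA=\{F:\ P(F)\le P(G)+\Lambda|F\sd G|\ \text{ for all sets }G\}.
\]
The choice $G=\emptyset$ shows that $P\le\Lambda$ on $\cA$. By the compactness theorem for $BV$ and the lower semicontinuity of $P$, the class $\cA$ is compact in $L^1$. On $\cA$, the functional $P$ is Lipschitz continuous with respect to the $L^1$ distance.

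For $v,\chi\in BV(\T;[0,1])$ and a smooth function $\theta:\T\to[0,1]$, the product rule gives
\begin{equation}\label{eq:prod}
P\big((1-\theta)v+\theta\chi\big)\le P(v)-\int\theta a|Dv|+\int\theta a|D\chi|+\int a|\nabla\theta||\chi-v| .
\end{equation}

\begin{lem}\label{lem:select}
Every $u\in\cS$ satisfies $J(u)\le\pred(u)+C_1$. Moreover, there is an $F\in\cA$ with
\[
\|\phi(u)-\chi_F\|_1+|J(u)-P(F)|+\gamma(F)\le C\big(\pred(u)+\eps\big).
\]
\end{lem}

\begin{proof}
Let $w=\phi(u)$. If $\supp\theta\subset\Omega_k'$, then $(1-\theta)w+\theta\chi$ is admissible in \eqref{eq:tv}. By \eqref{eq:pred}, \eqref{eq:prod} and $e(u)\ge a|\nabla w|$,
\begin{equation}\label{eq:GI}
\pred^k(u)\ge\int\theta e(u)-\int\theta a|D\chi|-\int a|\nabla\theta||\chi-w| .
\end{equation}
Taking $\theta=\theta_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:G}
\pred(u)\ge J(u)-P(\chi)-C_1\|\chi-w\|_1 .
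\end{equation}
The choice $\chi=0$ proves the first claim. In particular, $\eps J(u)\le CE$, where $E=\pred(u)+\eps$.

Let $F$ minimize $P(F)+\Lambda\|\chi_F-w\|_1$ among all sets. The triangle inequality shows that $F\in\cA$. We compare $F$ with the level sets $\{w>t\}$ and average over $t\in(0,1)$. With \eqref{eq:basic}, this yields
\begin{equation}\label{eq:sel}
P(F)+\Lambda\|\chi_F-w\|_1\le P(w)+2\Lambda\int w(1-w)\le J(u)+CE .
\end{equation}
Since $\Lambda=2C_1$, inequalities \eqref{eq:G} with $\chi=\chi_F$ and \eqref{eq:sel} give $\|\chi_F-w\|_1\le CE$. The same two inequalities then give $|J(u)-P(F)|\le CE$.

It remains to bound $\gamma(F)$. Let $\mu$ be the signed measure $e(u)\,dx-a|D\chi_F|$. For given $k$, fix a smooth $\theta:\T\to[0,1]$ with support in $\Omega_k'$ that equals one near $\overline{U_k}$. We apply \eqref{eq:GI} on each $\Omega_j'$, with $\chi=\chi_F$ and the cut-off function $(1-\theta)\theta_j$. The result is
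\[
\int\theta\,d\mu=J(u)-P(F)-\sum_j\int(1-\theta)\theta_j\,d\mu\ge-CE .
\]
Now let $F\sd G\Subset U_k$. Then $\chi_G=\chi_F$ on $\supp\nabla\theta$, and \eqref{eq:GI} with $\chi=\chi_G$ gives
\[
\pred^k(u)\ge P(F)-P(G)+\int\theta\,d\mu-C\|\chi_F-w\|_1 .
\]
Hence $P(F)-P(G)\le CE$.
\end{proof}

Let $F$ have a $C^2$ boundary $\Gamma$ with outer normal $\nu$. For a small function $f\in C^1(\Gamma)$, let $F_f$ be the perturbation of $F$ that is bounded by $\{x+f(x)\nu(x):x\in\Gamma\}$. We write $\Per$ for the unweighted perimeter. A set $F$ is an \emph{almost minimizer} with constants $C_0,R_0$ if
\[
\Per(F;B_R)\le\Per(G;B_R)+C_0R^d\qquad\text{whenever }R\le R_0\text{ and }F\sd G\Subset B_R .
\]
We use the following regularity theorem; see \cite{Tamanini} and \cite[Section~4]{AFM}.

\begin{itemize}
\item[(R)] For $d\le7$, almost minimizers have $C^{1,1/2}$ boundaries. Suppose that almost minimizers $F_n$ with common constants and bounded perimeters converge in $L^1$ to a set $F$ with $C^2$ boundary $\Gamma$. Then $F_n=F_{f_n}$ for large $n$, with $f_n\to0$ in $C^{1,\alpha}(\Gamma)$ for all $\alpha<1/2$. If $\Gamma=\emptyset$, this means $F_n=F$.
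\end{itemize}

The sets in $\cA$ are almost minimizers with common constants. Indeed, comparison with $F\setminus B_R$ gives $\Per(F;B_R)\le CR^{d-1}$, and the oscillation of $a$ on $B_R$ is at most $CR$.

\begin{lem}\label{lem:compact}
If sets $F_n$ of bounded perimeter converge to $F$ in $L^1$ and $\gamma(F_n)\to0$, then $F\in\cM$. The class $\cM$ is a compact subset of $\cA$, and its elements have $C^\infty$ boundaries.
\end{lem}

\begin{proof}
Let $F\sd G\Subset U_k$. Choose a smooth $\theta:\T\to[0,1]$ with support in $U_k$ that equals one near $F\sd G$. The level sets of $(1-\theta)\chi_{F_n}+\theta\chi_G$ differ from $F_n$ only within $\supp\theta$. By the coarea formula and \eqref{eq:prod},
\[
\int\theta a|D\chi_{F_n}|\le\gamma(F_n)+\int\theta a|D\chi_G|+C\|\chi_{F_n}-\chi_F\|_1 .
\]
Lower semicontinuity gives $\int\theta a|D\chi_F|\le\int\theta a|D\chi_G|$, that is, $P(F)\le P(G)$. Thus $F\in\cM$.

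Next, let $F\in\cM$ and let $G$ be any set. By the coarea formula, $P(F)\le P((1-\theta_k)\chi_F+\theta_k\chi_G)$ for each $k$. Applying \eqref{eq:prod} and summing over $k$, we get $P(F)\le P(G)+C_1|F\sd G|$. So $\cM\subset\cA$, and $\cM$ is closed by the first part. By (R), $\partial F$ is locally a $C^{1,1/2}$ graph. This graph solves the weighted minimal surface equation, and it is smooth by Schauder theory.
\end{proof}

\subsection{An Error Bound}

Let $F^*\in\cM$ and $\Gamma=\partial F^*$. The functional
\[
A(f)=P(F^*_f)=\int_\Gamma L(x,f,\nabla f)
\]
has a smooth integrand $L$, and $A'(0)=0$. Its second variation $Q=A''(0)$ has the form $Q(f,f)=\int_\Gamma(a|\nabla f|^2+qf^2)$ with a smooth function $q$. We call $F^*$ \emph{non-degenerate} if $Q$ has a trivial kernel in $H^1(\Gamma)$, or if $\Gamma=\emptyset$. Negative eigenvalues of $Q$ are allowed. The logarithmic bound rests on the following assumption, which is generic by Proposition~\ref{prop:generic}.

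\begin{itemize}
\item[(A$_{\rm nd}$)] Every element of $\cM$ is non-degenerate.
\end{itemize}

\begin{lem}\label{lem:error}
Let \textup{(A$_{\rm nd}$)} hold. Then $\cM$ is finite, and for every $F\in\cA$ there is an $F^*\in\cM$ with
\begin{equation}\label{eq:EB}
|F\sd F^*|^2+|P(F)-P(F^*)|\le C\gamma(F).
\end{equation}
\end{lem}

\begin{proof}
We first fix $F^*\in\cM$ with $\Gamma\ne\emptyset$ and consider graphs with $\|f\|_{C^1}\le\kappa$, where $\kappa$ is small. In this part, constants may depend on $F^*$, and $\|\cdot\|$ denotes the norm of $H^1(\Gamma)$. As bilinear forms on $H^1(\Gamma)$, the second derivatives satisfy $\|A''(f)-Q\|\le C\|f\|_{C^1}$. In particular,
\begin{equation}\label{eq:up}
|F_f^*\sd F^*|^2+|A(f)-A(0)|\le C\|f\|^2 .
\end{equation}

Write $f=f_++f_-$, where $f_-$ is the $L^2$ projection of $f$ onto the span of the eigenfunctions of $Q$ with negative eigenvalues. This span is finite-dimensional and consists of smooth functions. Hence $\xi=f_+-f_-$ satisfies $\|\xi\|\le C\|f\|$ and $\|\xi\|_{C^1}\le C\kappa$. By non-degeneracy,
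\[
Q(f,\xi)=Q(f_+,f_+)-Q(f_-,f_-)\ge c\|f\|^2 .
\]
For small $\kappa$, it follows that $A'(f)\xi\ge\frac c2\|f\|^2$. Since $\xi=\sum_k\theta_k\xi$, some $k$ satisfies $A'(f)(\theta_k\xi)\ge\frac{c}{2N}\|f\|^2$. For $t\in(0,1]$, Taylor's formula gives
\[
A(f)-A(f-t\theta_k\xi)\ge\Big(\frac{ct}{2N}-Ct^2\Big)\|f\|^2 .
\]
The two sets compared here differ only within distance $C\kappa$ of $\supp\theta_k$. For small $\kappa$, the difference is therefore compactly contained in $U_k$. Choosing $t$ small and fixed, we conclude that
\begin{equation}\label{eq:low}
\gamma(F_f^*)\ge c\|f\|^2 .
\end{equation}

By (R) and \eqref{eq:low}, every element of $\cM$ is isolated. Since $\cM$ is compact, it is finite.

Suppose that \eqref{eq:EB} holds with no constant. Then there are sets $F_n\in\cA$ for which the left-hand side exceeds $n\gamma(F_n)$ for all $F^*\in\cM$. The left-hand side is bounded, so $\gamma(F_n)\to0$. By Lemma~\ref{lem:compact}, a subsequence converges to some $F^*\in\cM$. By (R), its members eventually are graphs over $\partial F^*$ with small $C^1$ norm, or equal $F^*$ if that boundary is empty. This contradicts \eqref{eq:up} and \eqref{eq:low}.
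\end{proof}

\subsection{Iteration Counts}

Condition \eqref{eq:LD} and the first claim of Lemma~\ref{lem:select} give
\[
\sigma_i\ge\frac{\beta_1}{N}\pred(u_i)-C_L\,\omega\,\big(1+C_1+\pred(u_i)\big).
\]
After decreasing $\omega_0$ if necessary, we thus have for $\omega\le\omega_0$
\begin{equation}\label{eq:ps}
\pred(u_i)+\eps\le C(\sigma_i+\omega),\qquad J(u_i)\le C_2(\sigma_i+1),
\end{equation}
with a constant $C_2\ge1$.

\begin{thm}\label{thm:uniform}
Let $2\le d\le7$ and $\omega\le\omega_0$. For every $u_0\in\cS$ and $\tau>0$, Algorithm~\ref{alg:main} stops after at most
\[
C\big(\log(2+J(u_0))+1/\tau\big)
\]
iterations. For every $\delta>0$ there is a $\tau_\delta>0$, independent of $\eps$, $h$ and $u_0$, with the following property. If $\tau+\omega\le\tau_\delta$, then the final iterate $u$ satisfies
\[
\|\phi(u)-\chi_{F^*}\|_1+|J(u)-P(F^*)|\le\delta\qquad\text{for some }F^*\in\cM .
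\]
\end{thm}

\begin{proof}
As long as $J(u_i)\ge2C_2$, inequality \eqref{eq:ps} gives $\sigma_i\ge J(u_i)/(2C_2)$. By \eqref{eq:GD}, the energy then decreases by a fixed factor in each iteration. Afterwards it decreases by at least $\beta_2\tau$ per iteration, and it is non-negative. This proves the bound.

Suppose that the second claim fails for some $\delta$. Then there are runs with $\tau_n+\omega_n\to0$ whose final iterates violate the estimate. Let $F_n\in\cA$ be the sets that Lemma~\ref{lem:select} assigns to these iterates. By \eqref{eq:ps}, all three terms estimated in that lemma tend to zero. By Lemma~\ref{lem:compact}, a subsequence of $F_n$ converges to some $F^*\in\cM$. Since $P$ is continuous on $\cA$, we reach a contradiction.
\end{proof}

\begin{thm}\label{thm:log}
Let $2\le d\le7$ and $\omega\le\omega_0$, and let \textup{(A$_{\rm nd}$)} hold. For every iterate $u_i$ of Algorithm~\ref{alg:main}, there is an $F^*\in\cM$ with
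\begin{equation}\label{eq:main}
\|\phi(u_i)-\chi_{F^*}\|_1^2+|J(u_i)-P(F^*)|\le C_3(\sigma_i+\omega).
\end{equation}
For every $u_0\in\cS$ and $\tau>0$, the algorithm stops after at most
\begin{equation}\label{eq:count}
C\Big(\log\Big(2+\frac{1+J(u_0)}{\tau}\Big)+\frac\omega\tau\Big)
\end{equation}
iterations. The constants $C_3$ and $C$ are independent of $\eps$, $h$, $\tau$ and $u_0$. In particular, for $\tau\ge\omega$ the count is logarithmic, and the left-hand side of \eqref{eq:main} is at most $2C_3\tau$ at the final iterate.
\end{thm}

\begin{proof}
Since $\|\phi(u_i)-\chi_F\|_1\le1$ for every set $F$, estimate \eqref{eq:main} follows from Lemma~\ref{lem:select}, Lemma~\ref{lem:error} and \eqref{eq:ps}.

Let $D_i$ be the distance of $J(u_i)$ from the finite set $\{P(F^*):F^*\in\cM\}$, which contains $0$. Then $D_i\le J(u_0)$ and $D_i\le C_3(\sigma_i+\omega)$. We count the indices with $\sigma_i>\tau$ in two groups, using that $J(u_i)$ is decreasing.

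If $D_i\le2C_3\omega+\tau$, then $J(u_i)$ lies in one of $\#\cM$ intervals of length $4C_3\omega+2\tau$. The iteration reduces the energy by at least $\beta_2\tau$. So there are at most $C(1+\omega/\tau)$ such indices.

For the other indices, $\sigma_i\ge D_i/(2C_3)$ and $2^j\tau<D_i\le2^{j+1}\tau$ for some integer $j\ge0$. For fixed $j$, the value $J(u_i)$ lies in one of $2\,\#\cM$ intervals of length $2^j\tau$. The iteration reduces the energy by at least $\beta_22^j\tau/(2C_3)$. Hence each $j$ accounts for at most $C$ indices. Only the $j$ with $2^j\tau<J(u_0)$ occur, which proves \eqref{eq:count}.
\end{proof}

We finally show that (A$_{\rm nd}$) is the typical case. The argument is that of White's bumpy metrics theorem \cite{White}. It is short here because $\cM$ is compact. We indicate the dependence on the weight by writing $\cM(a)$.

\begin{prop}\label{prop:generic}
Let $2\le d\le7$, and fix the decomposition. The weights satisfying \textup{(A$_{\rm nd}$)} form an open and dense subset of $C^\infty(\T;(0,\infty))$.
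\end{prop}

\begin{proof}
Let $a_n\to a$ in $C^\infty$ and $F_n\in\cM(a_n)$. The sets $F_n$ have bounded perimeters and are almost minimizers with common constants. Evaluated for the weight $a$, they satisfy $\gamma(F_n)\le C\|a_n-a\|_\infty$. By Lemma~\ref{lem:compact}, (R) and Schauder estimates, we obtain:
\begin{itemize}
\item[($*$)] a subsequence has the form $F_n=F_{f_n}$, with $F\in\cM(a)$ and $f_n\to0$ in $C^\infty(\partial F)$.
\end{itemize}
The second variations converge along this subsequence, and invertibility is an open condition. This proves openness.

For density, fix $a$ and $\alpha\in(0,1)$, and let $F\in\cM(a)$ have a non-empty boundary $\Gamma$. Let $H(f,b)\in C^\alpha(\Gamma)$ be the $L^2$ gradient of the area with weight $a+b$ at the graph $f\in C^{2,\alpha}(\Gamma)$. The operator $\partial_fH(0,0)$ is associated with $Q$, and it is Fredholm of index zero. If $b$ vanishes on $\Gamma$, then $\partial_bH(0,0)b=\partial_\nu b$, which can be any smooth function on $\Gamma$. Hence there is a finite-dimensional space $\mathcal B_F\subset C^\infty(\T)$ such that $DH(0,0)$ maps $C^{2,\alpha}\times\mathcal B_F$ onto $C^\alpha$. The same holds for $DH(f,b)$ whenever $\|f\|_{C^{2,\alpha}}$ and $\|b\|_{C^4}$ are smaller than some $r_F>0$.

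By compactness and ($*$), finitely many of the classes $\{F_f:\|f\|_{C^{2,\alpha}}<r_F\}$, together with $\emptyset$ and $\T$, cover $\cM(a)$. By ($*$) again, they cover $\cM(a+b)$ for all $b$ in a neighborhood of $0$ in $C^\infty$. Let $\mathcal B$ be the sum of the corresponding spaces $\mathcal B_F$.

For each of these classes, the solutions $(f,b)$ of $H(f,b)=0$ with small $b\in\mathcal B$ form a smooth manifold of dimension $\dim\mathcal B$. It is separable, since the solutions $f$ are smooth. By Sard's theorem, almost every small $b\in\mathcal B$ is a regular value of all the projections $(f,b)\mapsto b$. For such $b$, the operator $\partial_fH(f,b)$ is onto at every solution, and hence invertible. Thus $a+b$ satisfies (A$_{\rm nd}$).
\end{proof}

\section{An Example: Relaxation of a Smooth Interface}\label{sec:example}

Let $E\notin\cM$ be a set with smooth boundary. Any smooth set whose boundary is not a weighted minimal surface will do, and the boundary may cross many subdomains. Since $\cM$ is compact, the number
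\[
\delta=\tfrac13\min_{F\in\cM}|E\sd F|
\]
is positive. Let $\operatorname{sd}_E$ be the signed distance to $\partial E$, positive inside $E$. Let $u_0$ be the nodal interpolant of the truncation of $\operatorname{sd}_E/\eps$ to $[-1,1]$. For $h\le\eps$, we have $J(u_0)\le C$ and $\|\phi(u_0)-\chi_E\|_1\le C\eps$. In this section, constants may also depend on $E$.

\begin{cor}\label{cor:gap}
Let $2\le d\le7$, let $\omega$ be sufficiently small, and start all methods at $u_0$.
\begin{enumerate}
\item[(i)] Consider an energy-decreasing method whose accepted steps satisfy \eqref{eq:noover} and condition (a) or (b) of Theorem~\ref{thm:limit}. It needs at least $c\eta/\eps$ iterations to bring $\phi(u_i)$ within $L^1$ distance $\delta$ of $\cM$. This applies to G-ASPIN with the exact Hessian and any of the steps listed in Section~\ref{sec:limit}.
\item[(ii)] With a suitable fixed $\tau$, Algorithm~\ref{alg:main} achieves this in at most $C$ iterations.
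\item[(iii)] Under \textup{(A$_{\rm nd}$)} and with $\tau=\omega$, Algorithm~\ref{alg:main} reaches the distance $C\omega^{1/2}$ in at most $C\log(1/\eps)$ iterations.
\end{enumerate}
\end{cor}

\begin{proof}
For small $\eps$, the distance of $\phi(u_0)$ from $\cM$ is at least $2\delta$. By Theorem~\ref{thm:limit}, each step of a method in (i) changes it by at most $C\eps/\eta$. Statement (ii) follows from Theorem~\ref{thm:uniform} with $\tau=\tau_\delta/2$. Statement (iii) follows from Theorem~\ref{thm:log}, since $\omega\ge\eps^{2/3}$.
\end{proof}

\section{Conclusions}

For the Allen--Cahn energy, local non-linear solves on a fixed overlapping decomposition can reduce the number of outer iterations from at least order $1/\eps$ to a number independent of $\eps$ at fixed accuracy. Whether this gain is realized depends on the globalization. A ratio test based on the Hessian cancels it, whatever preconditioned gradient is used. A test based on the local energy reductions preserves it.

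The results have the following limits. They concern a scalar energy with periodic boundary conditions. They count outer iterations and do not bound the local work, and the constants depend on the number of subdomains. The gain is due to the local solves; ASPIN steps may be used freely, but we do not prove that they add to it. Finally, the logarithmic bound extends down to the energy accuracy $\eps^{2/3}+h/\eps$ with respect to a minimal interface. Below this level, \eqref{eq:count} gives only an algebraic bound, and we do not claim a uniform linear rate of convergence to the exact discrete solution.

\end{document}
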